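# The Price of Irrelevant Features in Sparse Multitask RLS over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse multitask recursive least squares (RLS) adds two penalties to the least squares cost: a quadratic one that ties neighboring nodes together, and an $l_1$ one that removes irrelevant features. One expects the gains to combine, so that not knowing which $s$ of the $M$ features matter costs only a factor $\log(M/s)$. We show that the cost is polynomial, however the estimator is tuned. When each node has ample noisy data, we bound the error from both sides on every network, and the bounds match on every vertex-transitive network. The estimator behaves as if the squared differences between neighboring tasks were $\sqrt{M/s}$ times larger, and no other convex penalty applied at each node does better. When each node has too few samples to work alone, we show that the factor on large lattices rises to $M/s$, even without noise. Both upper bounds rest on one deterministic inequality for the response of the estimator to noise. In both regimes, a different estimator has only logarithmic dependence on $M/s$.

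## I. Introduction

In a multitask network, each node estimates its own weight vector and borrows information from neighbors whose vectors are similar. The usual device is a quadratic graph penalty, whose bias and variance are well understood [2], [3], [4]. Cao and Liu [1] observed that most input features are often irrelevant. They added an $l_1$ penalty at every node and designed two decentralized algorithms that track the resulting estimator. Their analysis treats both penalties as biases, so it does not say what the two achieve together. We ask how much the optimally tuned estimator pays for the irrelevant features.

The closest theory concerns the Smooth-Lasso of Hebiri and van de Geer [5] and its variant with a total variation term [6]. These works give upper bounds. In [5] the $l_1$ level exceeds the unsmoothed noise, which in our setting forfeits the benefit of cooperation. For additive models, Meier, van de Geer and Bühlmann [7, Remark 1] noted without proof that a norm plus a squared roughness penalty seems to have theoretical drawbacks. Oymak et al. [8] proved that combinations of norms cannot fully exploit several structures under generic global measurements. Bellec [9] developed lower bounds for convex estimators, and Pathak and Ma [10] found ill-conditioned designs on which the Lasso is polynomially suboptimal. We know of no work that determines the error of the estimator of [1] as a function of the network.

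Our contributions are as follows. Write $\rho=M/s$, and let $\delta^2$ measure the squared differences between neighboring tasks.

- For data-rich nodes on a vertex-transitive network, the optimal error at cooperation strength $\beta$ has the order
$$\delta^2B(\beta)+\max_{\rho^{-1/2}\le\alpha\le1}V(\alpha\beta)\big(1+\log(\rho\alpha^2)\big),$$
where $\delta^2B$ and $V$ are the squared bias and the variance of plain graph smoothing. The term $\alpha=1$ is the expected one. The term $\alpha=\rho^{-1/2}$ causes the polynomial loss.
- The lower bound holds on every network, for every convex penalty in place of $l_1$, and simultaneously for all tuning parameters. Thresholding the output, instead of penalizing the cost, leaves only the term $\alpha=1$.
- For nodes with $T\ll s$ noiseless samples, we prove upper and lower bounds that are linear in $M$. On large lattices of dimension at least three the error has order $\delta^2M/T$, with or without the $l_1$ penalty.

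Section II states the problem. Sections III and IV treat the data-rich and data-poor regimes. Section V evaluates the bounds on lattices, and Section VI concludes.

## II. The Statement of the Problem

Consider a connected simple graph with $N\ge2$ nodes and Laplacian $L$. At times $t=1,\dots,T$, node $n$ observes $u_n(t)\in\mathbb R^M$ and
$$d_n(t)=u_n(t)^{\mathsf T}\tilde w_n+e_n(t).\tag{1}$$

We stack node vectors as $x=(x_1,\dots,x_N)$ and write $x(l)\in\mathbb R^N$ for the $l$-th coordinate across the network. An $N\times N$ matrix acts on each $x(l)$ separately. The stacked vector with blocks $\psi_na$ is denoted by $\psi\otimes a$. The norm $\|\cdot\|$ is Euclidean, $\|x\|_L^2=x^{\mathsf T}Lx$, and $\mathcal S_\theta$ is entrywise soft thresholding at level $\theta$.

For a forgetting factor $\lambda\in(0,1]$, let the weights $\pi_t\propto\lambda^{T-t}$ sum to one. After a rescaling of $\beta$ and $\gamma$, the estimator $w$ of [1] minimizes
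$$\frac12\sum_{n,t}\pi_t\big(d_n(t)-u_n(t)^{\mathsf T}w_n\big)^2+\frac\beta2\|w\|_L^2+\gamma\sum_n\phi(w_n),\tag{2}$$
with $\phi=\|\cdot\|_1$. Other penalties $\phi$ appear only in Section III-C. We study the exact minimizer, which is the benchmark for both algorithms of [1].

Let $f=w-\tilde w$. Let $R$ be block diagonal with blocks $R_n=\sum_t\pi_tu_n(t)u_n(t)^{\mathsf T}$, and put $\xi_n=\sum_t\pi_te_n(t)u_n(t)$. The optimality condition is
$$Rf+\beta Lw+\gamma z=\xi,\qquad z_n\in\partial\phi(w_n).\tag{3}$$

**Assumption 1.** The weights are time-invariant and belong to the class $\Theta$: all $\tilde w_n$ vanish outside one unknown set $S$ of $s$ coordinates, and $\|\tilde w\|_L^2\le Ns\delta^2$, where $\delta>0$.

Put $\rho=M/s$ and $\Lambda=1+\log\rho$. The lower bounds assume $\rho\ge2$. The upper bounds in Sections III and IV also hold for $\rho=1$, which corresponds to a known support. We measure the error per relevant entry by
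$$\mathcal E_2=\frac{\|f\|^2}{Ns},\qquad \mathcal E_1=\frac1s\Big(\frac1N\sum_n\|f_n\|\Big)^2\le\mathcal E_2 .$$

The network enters through the smoother $P_b=(I+bL)^{-1}$. This matrix is symmetric, has nonnegative entries and has unit row sums. Define
$$V_n(b)=\sum_mP_b(n,m)^2,\qquad B(b)=\max_{\ell\in\operatorname{spec}L}\frac{b^2\ell}{(1+b\ell)^2}.\tag{4}$$
Let $V$ and $V_{\max}$ be the average and the maximum of $V_n$ over the nodes. They are nonincreasing, are at most one, and coincide on vertex-transitive networks. Diagonalizing $L$ gives $\|\tilde w-P_b\tilde w\|^2\le Ns\delta^2B(b)$.

If $X$ is a centered Gaussian variable with variance at most $\nu$, then $\mathbb E[X^2\exp(X^2/4\nu)]\le3\nu$. Hence
$$\mathbb E\big[X^2\,\mathbb 1(|X|>\theta)\big]\le3\nu\exp(-\theta^2/4\nu).\tag{5}$$

## III. The Data-Rich Regime

In this section each node could estimate its vector alone, and cooperation serves to reduce noise.

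**Assumption 2.** The regressors are fixed, and the $e_n(t)$ are independent centered Gaussian variables. For some $\kappa\ge1$, all eigenvalues of every $R_n$ and every $\operatorname{Cov}(\xi_n)$ lie in $[1/\kappa,\kappa]$.

The units are thus chosen so that a lone node has error of order one per entry. The positive constants $c,C$ depend only on $\kappa$. Define
$$W(\beta)=\max_{\rho^{-1/2}\le\alpha\le1}V(\alpha\beta)\big(1+\log(\rho\alpha^2)\big),\tag{6}$$
and define $W_{\max}$ in the same way from $V_{\max}$.

### A. Preliminaries on the Response to Noise

Under total variation coupling, an $l_1$ penalty simply thresholds the smoothed data [11]. Quadratic coupling has no such formula. The next lemma replaces it: entries of size $\alpha\gamma$ are controlled by the data smoothed at the *weaker* strength $\alpha\beta$.

Testing an elliptic equation against monotone functions, as we do below, is classical [12]. A one-sided relative of this problem is the divisible sandpile, for which moment bounds were obtained by random walk methods in [13].

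**Lemma 1.** *Let $y\in\mathbb R^N$ and $\beta,\gamma>0$. Let $v$ minimize $\frac12\|v-y\|^2+\frac\beta2\|v\|_L^2+\gamma\|v\|_1$, and put*
$$Q(b)=\sum_n(P_by)_n^2\,\mathbb 1\big(|(P_by)_n|>\gamma/2\big).$$
*Then, for all $\alpha\in(0,1]$ and $\alpha_0\in[0,1]$,*
$$\#\{n:|v_n|>\alpha\gamma\}\le16\,Q(\alpha\beta)/\gamma^2,\tag{7}$$
$$\|v\|^2\le2N\gamma^2\alpha_0^2+64\int_{\alpha_0}^1\alpha\,Q(\alpha\beta)\,d\alpha+8Q(\beta).\tag{8}$$

*Proof.* We have $v+\beta Lv+\gamma z=y$ with $z\in\partial\|v\|_1$. Put $\eta=P_{\alpha\beta}y$ and $h=v-\alpha\eta$. Since $y=\eta+\alpha\beta L\eta$, we get $\beta Lh=\eta-v-\gamma z$. For any nondecreasing function $\chi$, the quantity $\langle\chi(h),Lh\rangle$ is a sum of nonnegative edge terms. Therefore
$$\sum_n\chi(h_n)(v_n+\gamma z_n-\eta_n)\le0.\tag{9}$$
Let $I_1=\{n:|\eta_n|>\gamma/2\}$ and $I_2=\{n\notin I_1:|h_n|>\alpha\gamma/2\}$. On $I_2$, the entry $v_n$ has the sign of $h_n$, so $z_n=\operatorname{sgn}h_n$.

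First take $\chi(x)=\operatorname{sgn}(x)\,\mathbb 1(|x|>\alpha\gamma/2)$. A summand of (9) is at least $\gamma/2$ on $I_2$ and vanishes outside $I_1\cup I_2$. On $I_1$ it equals
$$\chi(h_n)\big(h_n+\gamma z_n-(1-\alpha)\eta_n\big)\ge-\gamma-|\eta_n|\ge-3|\eta_n|.$$
Thus $|I_2|\le(6/\gamma)\sum_{I_1}|\eta_n|$, and
$$|I_1|+|I_2|\le\frac8\gamma\sum_{I_1}|\eta_n|\le\frac{16}{\gamma^2}Q(\alpha\beta).$$
Outside $I_1\cup I_2$ we have $|v_n|\le\alpha\gamma$. This proves (7).

Next take $\alpha=1$ and $\chi=\mathcal S_{\gamma/2}$. Since $\chi(x)x=\chi(x)^2+\gamma|\chi(x)|/2$, inequality (9) gives
$$\|\chi(h)\|^2\le\frac\gamma2\sum_{I_1}|\chi(h_n)|.$$
Hence $\|\chi(h)\|^2\le\gamma^2|I_1|/4\le Q(\beta)$. As $v=h+\eta$, we obtain
$$\|\mathcal S_\gamma v\|\le\|\mathcal S_{\gamma/2}h\|+\|\mathcal S_{\gamma/2}\eta\|\le2\sqrt{Q(\beta)}.$$
Finally, $\|v\|^2\le2\sum_n\min(|v_n|,\gamma)^2+2\|\mathcal S_\gamma v\|^2$, and
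$$\sum_n\min(|v_n|,\gamma)^2=2\gamma^2\int_0^1\alpha\,\#\{n:|v_n|>\alpha\gamma\}\,d\alpha .$$
Bounding the count by $N$ below $\alpha_0$ and by (7) above it gives (8). ∎

### B. Development of the Upper Bound

Fix $\beta>0$ and set $\gamma^2=32\kappa W_{\max}(\beta)$. For each coordinate $l$, let $v(l)$ be the minimizer in Lemma 1 with $y=\xi(l)$. Then $v+\beta Lv+\gamma z'=\xi$ with $z'\in\partial\|v\|_1$.

Put $\tilde r=\tilde w-P_\beta\tilde w=\beta LP_\beta\tilde w$ and $h=w-P_\beta\tilde w-v$, so that $f=h+v-\tilde r$. Subtracting the equation for $v$ from (3) yields
$$(R+\beta L)h+\gamma(z-z')=(I-R)(v-\tilde r).$$
Outside $S$ we have $h=w-v$, so the entrywise product $(z-z')h$ is nonnegative there. On $S$ we have $|z-z'|\le2$. Taking the inner product with $h$ gives $\|h\|/\kappa\le2\gamma\sqrt{Ns}+\kappa\|v-\tilde r\|$. Consequently,
$$\mathcal E_2\le C\Big(\gamma^2+\delta^2B(\beta)+\frac{\|v\|^2}{Ns}\Big).\tag{10}$$

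Each entry of $P_{\alpha\beta}\xi(l)$ has variance at most $\kappa V_{\max}(\alpha\beta)$. By (5) and the choice of $\gamma$,
$$\mathbb EQ(\alpha\beta)\le3\kappa NW_{\max}(\beta)\,(\rho\alpha^2)^{-2}\qquad(\rho^{-1/2}\le\alpha\le1).$$
Apply (8) with $\alpha_0=\rho^{-1/2}$. Since $\int_{\alpha_0}^1\alpha(\rho\alpha^2)^{-2}d\alpha\le1/(2\rho)$, we get $\mathbb E\|v(l)\|^2\le CNW_{\max}(\beta)/\rho$. Summing over the $M$ coordinates and using (10) establishes the following.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\beta>0$, the choice $\gamma^2=32\kappa W_{\max}(\beta)$ gives*
$$\sup_{\tilde w\in\Theta}\mathbb E\,\mathcal E_2\le C\big(\delta^2B(\beta)+W_{\max}(\beta)\big).$$

### C. Development of the Lower Bound

Now let $\phi:\mathbb R^M\to\mathbb R$ be any convex Lipschitz function, and fix $\beta_0>0$. As in [9], we play the bias on large signals against the noise that the penalty fails to remove. The network allows us to examine this noise at every smoothing scale.

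*1) Choice of the weights:* Let $\|x\|_{(j)}$ be the Euclidean norm of the $j$ entries of $x$ that are largest in magnitude. Let $\Gamma$ be the supremum of $\|z\|_{(s)}$ over all subgradients of $\phi$. Choose a subgradient $z^*\in\partial\phi(x^*)$ and a unit vector $a$, supported in a set $S$ of size $s$, with $\langle z^*,a\rangle\ge3\Gamma/4$.

Let $\ell>0$ attain the maximum in $B(\beta_0)$, with unit eigenvector $\psi$. Set
$$\tilde w=(A\mathbf 1+\tau\psi)\otimes a,\qquad\tau^2\ell=Ns\delta^2.$$
This lies in $\Theta$ for every $A$.

The bounds we seek are trivial if $\mathcal E_2>W(\beta_0)+\delta^2B(\beta_0)$, so assume otherwise. Then $y_n=w_n-Aa$ lies in a ball whose radius does not depend on $A$, $\beta$ or $\gamma$. By convexity,
$$A\langle z_n,a\rangle\ge\phi(w_n)-\phi(y_n)\ge A\langle z^*,a\rangle+\phi(x^*)+\langle z^*,y_n-x^*\rangle-\phi(y_n).$$
We can therefore fix $A$ so large that $\langle z_n,a\rangle\ge\Gamma/2$ for all $n$. This is automatic if $\Gamma=0$.

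*2) Bias:* The vectors $p_0=N^{-1/2}\mathbf 1\otimes a$ and $p_1=\psi\otimes a$ are orthonormal. Work on the event that $\langle p_0,\xi\rangle\le0$ and $\langle p_1,\xi\rangle\le0$. The inner product of (3) with $p_0$ gives
$$\gamma\Gamma\sqrt N\le2\kappa\|f\|.\tag{11}$$
Since $|\langle p_1,z\rangle|\le\Gamma\sqrt N$, the inner product with $p_1$ gives $\beta\ell\tau\le(3\kappa+\beta\ell)\|f\|$. For every $\beta\ge\beta_0$, it follows that
$$\mathcal E_2\ge\delta^2B(\beta_0)/(9\kappa^2).$$

*3) Noise:* Suppose $\beta\le\beta_0$. Let $\alpha$ attain the maximum in $W(\beta_0)$, and put
$$b=\alpha\beta_0,\qquad j=\min\{\lceil s/\alpha^2\rceil,\,M-s\}.$$
Then $j\ge s$ and $s/(2\alpha^2)\le j\le2s/\alpha^2$. Define the seminorm $[x]$ by $[x]^2=\sum_n\|x_{n,S^c}\|_{(j)}^2$, so that $[x]\le\|x\|$.

Apply $P_b$ to (3). Outside $S$ we have $w=f$, and $\|\beta P_bL\|\le1/\alpha$. Each block of $P_bz$ is a convex combination of subgradients, so its $\|\cdot\|_{(j)}$ norm is at most $\Gamma\sqrt{j/s}$. With (11), this gives
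$$[P_b\xi]\le(\kappa+\alpha^{-1})\|f\|+\gamma\Gamma\sqrt{Nj/s}\le5\kappa\|f\|/\alpha.\tag{12}$$

Let $Z=[P_b\xi]^2$. The Gaussian vector $(P_b\xi)_{n,S^c}$ has covariance at least $\kappa^{-1}V_n(b)I$. By Jensen's inequality,
$$\mathbb EZ\ge\kappa^{-1}NV(b)\,\mathbb E\|\zeta\|_{(j)}^2,$$
where $\zeta$ is standard Gaussian in $\mathbb R^{M-s}$. Split its entries into $j$ groups of size at least $\max\{1,\rho\alpha^2/8\}$, and keep the largest entry of each group. This shows that $\mathbb E\|\zeta\|_{(j)}^2\ge cj(1+\log(\rho\alpha^2))$. Hence $\mathbb EZ\ge cNsW(\beta_0)/\alpha^2$. By (12), we have $\mathcal E_2\ge cW(\beta_0)$ whenever $Z\ge\mathbb EZ/2$.

*4) Probability:* The fourth moment of a seminorm of a centered Gaussian vector is at most an absolute constant times its squared second moment [14]. The Paley–Zygmund inequality thus gives $\mathbb P(Z\ge\mathbb EZ/2)\ge c_0$ for an absolute constant $c_0>0$.

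Condition on the entries of $\xi$ outside $S$, which determine $Z$. The pair $(\langle p_0,\xi\rangle,\langle p_1,\xi\rangle)$ is then Gaussian with covariance between $I/\kappa$ and $\kappa I$. Its conditional mean $m$ satisfies $\mathbb E\|m\|^2\le2\kappa$. With probability at least $c_0/2$, both $Z\ge\mathbb EZ/2$ and $\|m\|^2\le4\kappa/c_0$ hold. In that case the negative quadrant has conditional probability at least $c$. None of these events involves $\beta$ or $\gamma$, so we have shown the following.

**Theorem 2.** *Let Assumption 2 hold, let $\rho\ge2$, and let $\phi$ be convex and Lipschitz. For every $\beta_0>0$ there is $\tilde w\in\Theta$ such that, with probability at least $c$, simultaneously for all $\beta,\gamma\ge0$,*
$$\mathcal E_2\ge cW(\beta_0)\ \text{ if }\beta\le\beta_0,\qquad\mathcal E_2\ge c\,\delta^2B(\beta_0)\ \text{ if }\beta\ge\beta_0.$$

**Remark 1.** Take $\beta_0=\beta$. On every vertex-transitive network, Theorems 1 and 2 give
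$$\inf_\gamma\sup_{\tilde w\in\Theta}\mathbb E\,\mathcal E_2\asymp\delta^2B(\beta)+W(\beta).\tag{13}$$
The same holds whenever $V_{\max}/V$ is bounded, with constants depending on that bound. Since $W(\beta)\ge V(\beta/\sqrt\rho)$, the estimator pays the bias of strength $\beta$ but obtains at best the noise reduction of strength $\beta/\sqrt\rho$.

**Remark 2.** If a finite convex $\phi$ is not Lipschitz, then $\langle z^*,a\rangle$ can be made arbitrarily large in step 1. The argument for (11) then shows that the worst-case error is infinite for each fixed $\gamma>0$. Thus no finite convex penalty improves on (13).

### D. Thresholding the Output

Solve (2) with $\gamma=0$, call the solution $w^0$, and report $\mathcal S_\theta(w^0)$. Write
$$(R+\beta L)^{-1}=JP_\beta,\qquad J=I+(R+\beta L)^{-1}(I-R),$$
so that $\|J\|\le1+\kappa^2$. Equation (3) gives $w^0=\tilde w-J\tilde r+(R+\beta L)^{-1}\xi$. Since $(R+\beta L)^{-1}$ is symmetric, each entry of the last term has variance at most $\nu=\kappa(1+\kappa^2)^2V_{\max}(\beta)$.

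We finish with the standard thresholding calculation [15], taking $\theta^2=4\nu\log\rho$. Thresholding is nonexpansive, so the term $J\tilde r$ adds at most $\|J\tilde r\|$ to the error norm. Without that term, an entry in $S$ has mean-square error at most $2\nu+2\theta^2$. By (5), any other entry has mean-square error at most $3\nu/\rho$. Summing over the entries gives the next result.

**Theorem 3.** *Under Assumptions 1 and 2, the estimator $\mathcal S_\theta(w^0)$ satisfies*
$$\sup_{\tilde w\in\Theta}\mathbb E\,\mathcal E_2\le C\big(\delta^2B(\beta)+\Lambda V_{\max}(\beta)\big).$$

**Remark 3.** This estimator needs no additional messages. Each node thresholds the vector that it reports, and does not feed the thresholded vector back to its neighbors.

## IV. The Data-Poor Regime

We now turn to $T\ll s$. A lone node then cannot identify its vector even if it knows $S$, so cooperation is indispensable.

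**Assumption 3.** The $u_n(t)$ are independent standard Gaussian vectors, and $e_n(t)=0$.

### A. Development of the Lower Bound

We construct a competitor that fits all the data and has smaller values of both penalties than $\tilde w$. Failure through a common descent direction is an idea of [8]. Here the competitor must satisfy separate equations at every node and still vary slowly across the network.

Let the network be vertex-transitive with degree $\Delta$. For $b>0$ put $K=bP_b=(L+I/b)^{-1}$. Diagonalizing $L$ shows that every diagonal entry of $K$ equals
$$G(b)=\int_0^bV(b')\,db'\ge bV(b).$$
Moreover, $(K^2)_{nn}=b^2V(b)$ and $KLK\preceq K$. Suppose that $b$ and an eigenvalue $\ell$ of $L$ satisfy
$$V(b)\ge1600\,\frac Ts,\qquad\ell\ge1600\,\frac TM\Big(\frac1{G(b)}+\frac\Delta\rho\Big).\tag{14}$$

Let $\psi$ be a unit eigenvector for $\ell$. Fix $S$, let $a=\mathbf 1_S/\sqrt s$, and let $\tau^2\ell=Ns\delta^2$. Set
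$$\tilde w=\tau(\mathbf 1+\psi)\otimes a\in\Theta,\qquad\mu=\tau(\psi+N^{-1/2}\mathbf 1).$$
The entries of $\tilde w$ are nonnegative, and $\|\mu\|^2=2\tau^2$. Let $q_n\in\mathbb R^T$ have entries $\mu_nu_n(t)^{\mathsf T}a$. We will reproduce every $q_n$ using irrelevant features only.

Split $S^c$ into two nearly equal groups, of sizes $M_1$ and $M_2$. Since $\rho\ge2$ and $s\ge1600T$, we have $M_1\ge M/5$ and $M_2-T-1\ge M/10$. Let $X_n\in\mathbb R^{T\times M_1}$ and $Y_n\in\mathbb R^{T\times M_2}$ collect the corresponding regressors. The families $q$, $X$ and $Y$ are independent.

*1) A smooth approximate fit:* On the first group, define
$$x'_n=\frac1{M_1G(b)}\sum_mK_{nm}X_m^{\mathsf T}q_m.$$
The vectors $X_m^{\mathsf T}q_m$ are independent and centered, with covariance $T\mu_m^2I$. Therefore
$$\mathbb E\|x'\|^2=\frac{2T\tau^2b^2V(b)}{M_1G(b)^2}\le\frac{10T\tau^2}{MV(b)}\le\frac{\tau^2}{160\rho},\qquad\mathbb E\|x'\|_L^2\le\frac{10T\tau^2}{MG(b)}.$$

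Given $q$, the vector $X_nx_n'$ has mean $q_n$ and is a sum of $M_1$ independent terms. Each term is a column of $X_n$ times an entry of $x_n'$, and these two factors are jointly Gaussian. The second moment of the term is thus at most $3T$ times that of the entry. Hence
$$\sum_n\mathbb E\|q_n-X_nx_n'\|^2\le3T\,\mathbb E\|x'\|^2.$$

*2) An exact local correction:* On the second group, let $x_n''$ be the minimum-norm solution of $Y_nx_n''=q_n-X_nx_n'$. The inverse Wishart mean is $\mathbb E(Y_nY_n^{\mathsf T})^{-1}=I/(M_2-T-1)$. Thus $\mathbb E\|x''\|^2\le(30T/M)\,\mathbb E\|x'\|^2$. Also $\|x''\|_L^2\le2\Delta\|x''\|^2$.

The vectors $x'$ and $x''$ use disjoint coordinates. By (14), their sum $x$ satisfies $\mathbb E\|x\|^2\le\tau^2/(80\rho)$ and $\mathbb E\|x\|_L^2\le\tau^2\ell/160$. By Markov's inequality, with probability at least $0.9$,
$$\|x\|_1\le\sqrt{NM}\,\|x\|\le\tfrac12\tau\sqrt{Ns},\qquad\|x\|_L^2\le\tfrac14\tau^2\ell.\tag{15}$$

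*3) Comparison:* The competitor
$$\tilde w-\mu\otimes a+x=\tau(1-N^{-1/2})\mathbf 1\otimes a+x$$
fits every observation exactly. If $(\beta,\gamma)\ne(0,0)$, a minimizer $w$ cannot exceed it in both penalties. So (15) implies
$$\|w\|_L^2\le\tfrac14\tau^2\ell\qquad\text{or}\qquad\|w\|_1\le\|\tilde w\|_1-\tfrac12\tau\sqrt{Ns}.$$

Again write $p_0=N^{-1/2}\mathbf 1\otimes a$ and $p_1=\psi\otimes a$. In the first case, $\ell\langle p_1,w\rangle^2\le\|w\|_L^2$ gives $\langle p_1,f\rangle\le-\tau/2$. In the second case, $\|w\|_1\ge\|\tilde w\|_1+\sqrt{Ns}\langle p_0,f\rangle$ gives $\langle p_0,f\rangle\le-\tau/2$. In both cases $\|f\|\ge\tau/2$ and, since $\|\psi\|_\infty\ge N^{-1/2}$, also $\|\psi\|_\infty\sum_n\|f_n\|\ge\tau/2$. We arrive at the following.

**Theorem 4.** *Let Assumption 3 hold on a vertex-transitive network, let $\rho\ge2$, and let $b,\ell$ satisfy (14). There is $\tilde w\in\Theta$ such that, with probability at least $0.9$, every minimizer of (2), for all nonnegative $(\beta,\gamma)\ne(0,0)$, satisfies*
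$$\mathcal E_2\ge\frac{\delta^2}{4\ell},\qquad\mathcal E_1\ge\frac{\delta^2}{4\ell N\|\psi\|_\infty^2}.$$

### B. Development of the Upper Bound

The network is again arbitrary. Put $V^\circ=V_{\max}-1/N$ and
$$H(x)=\int_0^\infty V^\circ(b)\exp\big(-x/V^\circ(b)\big)\,db.\tag{16}$$
This is finite, because $V^\circ(b)=O(b^{-2})$ on a connected network. Fix
$$\varepsilon_0=\frac1{640},\qquad\theta=\varepsilon_0\sqrt{T/s},\qquad H_0=H(\theta^2/16),\qquad r^2=C_1s\delta^2\frac{MH_0}T,$$
where $C_1$ is a large absolute constant. Assume $NT\ge C_1s\Lambda$.

*1) A dual form of Lemma 1:* Fix $y\in\mathbb R^N$ orthogonal to $\mathbf 1$. Let $v_b$ be the minimizer in Lemma 1 with parameters $(b,\theta)$, and let $Q$ be the corresponding function. The maximum
$$\Psi(b)=\max_{x\in\mathbb R^N}\big\{2\langle y,x\rangle-2\theta\|x\|_1-\|x\|_L^2-\|x\|^2/b\big\}$$
is attained uniquely at $x=bv_b$. The envelope theorem gives $\Psi'(b)=\|v_b\|^2$, and $\Psi(0+)=0$. Integrating (8) over $b$, with $\alpha_0=0$, yields $\Psi(\infty)\le72\int_0^\infty Q(b)\,db$. Optimizing over the scale of $x$, we obtain
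$$\langle y,x\rangle\le\theta\|x\|_1+\Big(72\int_0^\infty Q(b)\,db\Big)^{1/2}\|x\|_L\qquad\text{for all }x.\tag{17}$$

*2) The regressors detect every candidate error:* Let $\mathcal F$ be the symmetric set of stacked vectors $x$ with
$$\sum_n\|x_n\|=Nr,\qquad\|x\|_1\le3\sqrt s\,Nr,\qquad\|x\|_L\le3\delta\sqrt{Ns}.$$
Let $\zeta$ be a standard Gaussian stacked vector with node average $\bar\zeta\in\mathbb R^M$.

Apply (17) to each coordinate of $\zeta-\mathbf 1\otimes\bar\zeta$. After smoothing by $P_b$, its entries have variance at most $V^\circ(b)$. So (5) gives $\mathbb E\int_0^\infty Q\le3NH_0$ for each coordinate. For the average, use
$$\langle\bar\zeta,x_n\rangle\le\theta\|x_n\|_1+\|\mathcal S_\theta\bar\zeta\|\,\|x_n\|.$$
The Cauchy–Schwarz inequality and (5) then give
$$\mathbb E\sup_{x\in\mathcal F}\langle\zeta,x\rangle\le6\theta\sqrt s\,Nr+3\delta N\sqrt{216\,sMH_0}+Nr\Big(\frac{3M}N\exp(-N\theta^2/4)\Big)^{1/2}.$$
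For $C_1$ large, the right side is at most $8\varepsilon_0\sqrt T\,Nr$.

We pass to the regressors by a standard argument [16]. Symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12] each cost a factor of two, and give
$$\mathbb E\sup_{x\in\mathcal F}\Big|\sum_{n,t}|u_n(t)^{\mathsf T}x_n|-\sqrt{2/\pi}\,TNr\Big|\le4\sqrt T\,\mathbb E\sup_{x\in\mathcal F}\langle\zeta,x\rangle\le\frac{TNr}{20}.$$
With probability at least $0.9$, every $x\in\mathcal F$ therefore has $\sum_{n,t}|u_n(t)^{\mathsf T}x_n|\ge TNr/4$. Since $\pi_1$ is the smallest weight, this implies
$$x^{\mathsf T}Rx\ge\pi_1TNr^2/16\qquad(x\in\mathcal F).\tag{18}$$

*3) The error of the minimizer:* Choose $\beta=\pi_1Tr^2/(50s\delta^2)$ and $\gamma=\beta\sqrt s\,\delta^2/(2r)$. Suppose that $\sum_n\|f_n\|>Nr$, and scale $f$ down to a vector $x$ with $\sum_n\|x_n\|=Nr$. By convexity, the cost (2) at $\tilde w+x$ is at most the cost at $\tilde w$. Moreover,
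$$\|\tilde w+x\|_1\ge\|\tilde w\|_1+\|x\|_1-2\sqrt s\,Nr.$$
It follows that
$$\tfrac12x^{\mathsf T}Rx+\tfrac\beta2\|\tilde w+x\|_L^2+\gamma\|x\|_1\le3\gamma\sqrt s\,Nr=\tfrac32\beta Ns\delta^2.$$
Thus $x\in\mathcal F$ and $x^{\mathsf T}Rx\le3\pi_1TNr^2/50$, which contradicts (18). Hence $\mathcal E_1\le r^2/s$, as recorded below.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let Assumption 3 hold and $NT\ge Cs\Lambda$. For the above $\beta$ and $\gamma$, with probability at least $0.9$, every minimizer of (2) satisfies*
$$\mathcal E_1\le C\delta^2\,\frac MT\,H(cT/s)\qquad\text{for all }\tilde w\in\Theta.$$

**Remark 4.** If $NT\ge CM$, the same proof works with $\theta=\gamma=0$ and gives $\mathcal E_1\le C\delta^2MH(0)/T$. Drop the $l_1$ constraint from $\mathcal F$, and replace (17) by $\langle y,x\rangle\le(y^{\mathsf T}L^+y)^{1/2}\|x\|_L$. Here $L^+$ is the pseudoinverse, and $\operatorname{tr}L^+\le NH(0)$.

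## V. Evaluation on Lattice Networks

We now evaluate the bounds on the torus $(\mathbb Z/k\mathbb Z)^D$. The side $k$ is taken sufficiently large in terms of $M,s,T,\delta$, and constants may also depend on $D$.

The eigenvalues of $L$ are $\sum_i4\sin^2(\pi m_i/k)\asymp\|m\|^2/k^2$, where $|m_i|\le k/2$. As in [4], compare their sum with the integral $\int_{[-1,1]^D}(1+b\|x\|^2)^{-2}dx$. This gives $V\ge c\,\Phi_D$ and $V^\circ\le C\Phi_D$, where
$$\Phi_D(b)=\begin{cases}(1+b)^{-D/2},&D\le3,\\(1+b)^{-2}\log(2+b),&D=4,\\(1+b)^{-2},&D\ge5.\end{cases}$$
Consecutive positive eigenvalues of the form $4\sin^2(\pi m/k)$ have bounded ratios. Hence $B(\beta)\asymp\beta$ for $1\le\beta\le k^2$. Their cosine eigenvectors satisfy $N\|\psi\|_\infty^2\le2$.

*Data-rich nodes.* Suppose $\varepsilon=\delta^2\sqrt\rho\le1$. For $b,x\ge1$ we have $\Phi_D(xb)\le Cx^{-1/2}\Phi_D(b)$, so
$$c\,\Phi_D(b)\le W(\sqrt\rho\,b)\le C\Phi_D(b)+\Lambda/N.$$
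Choose $b\ge1$ with $\Phi_D(b)\asymp\varepsilon b$, and apply Theorems 1 and 2 with $\beta=\beta_0=\sqrt\rho\,b$. The optimal error has order $\varepsilon b$, even if $\beta$ and $\gamma$ may depend on the data.

*Data-poor nodes.* Suppose that $s/T$ exceeds a large constant. Put $g_1=s/T$, $g_2=\log(s/T)$, and $g_D=1$ for $D\ge3$. Assume $\rho\ge\max\{2,g_D\}$. Substituting $V^\circ\le C\Phi_D$ in (16) gives $H(cT/s)\le Cg_D$.

For the lower bound, choose $b$ so that $\Phi_D(b)$ is a large constant times $T/s$. Then $G(b)\ge cg_D$, and (14) holds for an eigenvalue $\ell\asymp T/(Mg_D)$. Theorems 4 and 5 therefore match at the order $\delta^2Mg_D/T$.

**Table I.** Order of the worst-case error of the optimally tuned estimator (2).

| $D$ | Data-rich, $\mathbb E\,\mathcal E_2$ | Data-poor, $\mathcal E_1$ with probability at least $0.9$ |
|---|---|---|
| $1$ | $\delta^{2/3}\rho^{1/6}$ | $\delta^2\rho\,(s/T)^2$ |
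| $2$ | $\delta\,\rho^{1/4}$ | $\delta^2\rho\,(s/T)\log(s/T)$ |
| $3$ | $\delta^{6/5}\rho^{3/10}$ | $\delta^2\rho\,s/T$ |
| $4$ | $\delta^{4/3}\rho^{1/3}\big(1+\log(1/\varepsilon)\big)^{1/3}$ | $\delta^2\rho\,s/T$ |
| $\ge5$ | $\delta^{4/3}\rho^{1/3}$ | $\delta^2\rho\,s/T$ |

Three observations follow. First, with a known support the upper bounds hold with $\rho=1$. Irrelevant features thus replace $\delta^2$ by $\delta^2\sqrt\rho$ in the data-rich column and by $\delta^2\rho$ in the data-poor column.

Second, $H(0)\le C$ for $D\ge3$. By Remark 4, the data-poor order is then attained with $\gamma=0$, so the $l_1$ penalty gains at most a constant factor.

Third, both losses are due to the estimator. In the data-rich regime, Theorem 3 attains the known-support order up to a factor $\Lambda$.

In the data-poor regime, divide the torus into boxes with sides of order $k_0=(s\Lambda/T)^{1/D}$, each holding $m\ge8s\Lambda$ observations. In each box, fit one $s$-sparse vector by exhaustive unweighted least squares. Let $\sigma$ be the least singular value among all $2s$-column submatrices of the box's regressor matrix.

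For one standard Gaussian $m\times2s$ matrix $U$ and any $x\ge1$, [17, Proposition 10.4] gives
$$\mathbb P\big(\|U^+\|\ge6x/\sqrt m\big)\le x^{-m/2}.$$
A union bound over at most $\exp(m/2)$ supports yields $\mathbb E\sigma^{-2}\le C/m$.

Let $\bar w$ be the average of the $\tilde w_n$ over the box, which is $s$-sparse. The fit lies within $2/\sigma$ times the residual norm of $\bar w$ from $\bar w$. That residual has second moment $T\sum_n\|\tilde w_n-\bar w\|^2$. By the Poincaré inequality, the sums $\sum_n\|\tilde w_n-\bar w\|^2$ over all boxes total at most $Ck_0^2Ns\delta^2$. The Cauchy–Schwarz and Markov inequalities now give, with probability at least $0.9$,
$$\mathcal E_1\le C\delta^2(s\Lambda/T)^{2/D},$$
which depends on $M$ only through $\Lambda$.

## VI. Conclusion

We determined what sparse multitask RLS pays for irrelevant features in two regimes. With ample data, its error on every vertex-transitive network is given by (13). No convex node-wise penalty improves this order, whereas thresholding the output removes the polynomial loss. With few noiseless samples per node, its error on large lattices is linear in the number of features. The results concern time-invariant weights, and the data-poor upper bound controls $\mathcal E_1$ rather than $\mathcal E_2$. The transition between the factors $\sqrt{M/s}$ and $M/s$, for nodes with few noisy samples, remains open.
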